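# How Much of Solomonoff Induction Fits in a Finite Model?

Claude

*Autonomous unpublished manuscript*

### The Frontier of Attainable Guarantees, and What Training Cannot Supply

**Abstract.** Solomonoff's predictor has total regret at most $K(\mu)+O(1)$ on every computable environment $\mu$. The diagonal argument of Putnam and Legg shows that a model of $P$ bits loses this guarantee by complexity $P$. We show that it loses it at complexity about $\log_2P$, however long it may compute, and we determine the whole trade-off. Fix a complexity level $s$, an additive slack $m$ in the bound, and a number $b$ of environments that may be given up, at most a small constant fraction. The smallest adequate model has
$$\Theta\Bigl(s+E\log\frac{4N}{E+b}\Bigr)$$
bits. Here $N$ counts the programs of length at most $s$, and $E$ counts those that behave like an environment beyond depth $m$ and then stall. The costs of different levels add, so finite models obey a second conservation law beside Kraft's. No computable slack lowers the order of the price, and biased coins alone cost as much as all environments together. A model that pays the price determines exponentially many bits of the halting probability. Training finds one with doubly exponentially small probability, even with Solomonoff's predictor as teacher.

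## 1 Introduction

Ozelim, Uthamacumaran and Zenil [1] ask what a language model can inherit from Solomonoff's predictor $M$, whose regret on each computable environment $\mu$ is at most $K(\mu)+O(1)$ [2]. No computable model inherits this bound in full. But the environment built to defeat a given model may be as complex as the model itself. This leaves room for a graded claim: a model of $P$ bits can have Solomonoff's bound on all environments of complexity up to a constant fraction of $P$. Call this claim (G).

Claim (G) would make scale an efficient route to universal induction. It is false by an exponential. To see what holds in its place, we determine which regret guarantees are attainable at each model size.

**Three earlier lines of work.** *Coverage.* Legg [4], sharpening Putnam [3], proved that $s+O(\log s)$ bits suffice to predict every sequence of complexity at most $s$ correctly from some point on, and that $s-O(1)$ bits are necessary. That point is not bounded. The log-loss version of the lower bound appears in [1] as the price of coverage. The same paper describes the regret profiles of unrestricted predictors on mutually singular environments by the Kraft inequality. Model size plays no part in that description.

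*Majorants.* The closest result is Shen's [5], which answers a question of Milovanov. A total computable function that exceeds every total function of plain complexity at most $n$ needs $2^{n+O(1)}$ bits. If it has to exceed them only eventually, $n+O(1)$ bits suffice. The connection between prediction and domination of running times is classical [6, 7], and the two ends of our trade-off are Shen's phenomenon carried over to prediction. The range between the ends, the effect of exceptions, the addition of costs and the results on training are, to our knowledge, new.

*Approximation.* Networks have been trained on samples from a universal prior [8]. Li and Teng [9] show that a predictor can be close to the universal mixture in relative entropy and still make errors exponential in $K(\mu)$. Their result concerns some approximate predictors. Our lower bounds concern all predictors of a given size.

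**The stalling lens.** A model that mixes programs has to decide how long to wait for each. If it waits for a program that has stalled, it never answers. If it abandons one that is merely slow, it may lose an environment. Slack in the regret bound excuses wrong decisions during an initial stretch, so only the programs that stall later matter. Our main theorem says that storing a list of these programs is optimal up to a constant factor, among all ways of building a predictor.

**Contributions.**

1. *The frontier* (Section 3). We find the price of every combination of complexity level, slack and exceptions, and show that prices add across levels.
2. *Scale* (Section 3). A model of $P$ bits can inherit Solomonoff's bound up to complexity $\log P+O(\log\log P)$. Beyond that, its worst regret grows like a second-order busy beaver function.
3. *Training* (Section 4). Inheritance up to complexity $s$ requires $2^{s-O(\log s)}$ bits of Chaitin's $\Omega$. Terminating distillation from $M$ does essentially no better than guessing.
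4. *Short horizons* (Section 5). For a fixed architecture the logarithmic threshold already applies within a context window.

**How the paper is laid out.** Section 2 sets up the definitions. The main text states the results and explains them in paragraphs marked "In words". All proofs are in Appendices A to D, and Appendix E gives the antecedents of each result.

**What is and is not claimed.** The results are unconditional. They concern closed models that answer at every context. The failures forced in Sections 3 and 4 may occur at enormous horizons, and Section 6 explains why this cannot be avoided when computation is free. Nothing here measures performance on natural text.

## 2 Background and the stalling lens

### 2.1 Predictors, environments and demands

The alphabet is $\mathcal A=\{0,\dots,V-1\}$ with $V\ge2$, and logarithms are binary. A *predictor* $q$ gives a subprobability vector $q(\cdot\mid x)$ at each context $x$. It is *computable* if one machine returns these vectors, to any requested precision, at every context. Its running time is unrestricted.

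An *environment* is a probability measure $\mu$ on $\mathcal A^\infty$ for which some machine $\varphi$ returns rationals with $|\varphi(x,k)-\mu(x)|\le2^{-k}$. A computable sequence $z$ is identified with its point mass. The loss on $z$ is $L_n(q;z):=-\log q(z_{1:n})$, and the regret on $\mu$ is
$$R_\infty(q;\mu):=\sum_{t\ge1}\mathbb E_\mu\,D\bigl(\mu(\cdot\mid X_{<t})\,\|\,q(\cdot\mid X_{<t})\bigr).\tag{1}$$
Every term is nonnegative.

Fix an optimal prefix machine $U$, and read its outputs as machine indices. Then $K(q)$ and $K(\mu)$ are the least lengths of programs whose output computes $q$, respectively $\mu$. A model stored in $P$ bits, inference code included, has $K(q)\le P+O(\log P)$. Constants depend only on $U$ and $V$ unless stated otherwise, and $\asymp$ means equality up to constant factors.

**Definition 2.1 (Demands).** A *demand* is a triple $(s,m,b)$ of natural numbers: a level, a slack and a number of exceptions. A computable predictor $q$ *meets* it if
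$$R_\infty(q;\mu)\le K(\mu)+m+2$$
for all but at most $b$ environments with $K(\mu)\le s$.

It meets the demand *on coins* if this holds with $\mu$ restricted to i.i.d. sources on $\{0,1\}$.

It meets the demand *weakly* if all but at most $b$ sequences with $K(z)\le s$ satisfy
$$L_n(q;z)<n/5\qquad\text{for every }n\ge2^{s+m}.$$

The demand $(s,0,0)$ is Solomonoff's bound up to complexity $s$. The weak form asks only for a moderate average loss after a generous deadline. For $s\ge6$, meeting a demand implies meeting it in both other senses.

### 2.2 Programs that stall

**Definition 2.2 (Depth).** A program $p$ *passes test* $n\ge1$ if three conditions hold:

- $U(p)$ halts;
- the machine $\varphi$ that it names returns a rational $\varphi(x,k)$ whenever $|x|,k\le n$;
- some probability distribution $\nu$ on $\mathcal A^n$ has $|\nu(x)-\varphi(x,k)|\le2^{-k}$ for all those $x,k$.

The *depth* $d(p)$ is the supremum of the tests passed, or $0$ if there are none. The program *stalls* if $0<d(p)<\infty$. Put
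$$N_s:=\#\{p:|p|\le s,\ U(p)\text{ halts}\},\qquad E(s,m):=\#\{p:|p|\le s,\ m<d(p)<\infty\}.$$
Let $B(k)$ be the largest finite depth among strings of length at most $k$, with $B(k):=0$ for $k<0$.

Passing a test is computably enumerable, because the third condition is a rational linear program. Passing a test implies passing the earlier ones. A program has infinite depth exactly when it computes an environment, since the witnesses $\nu$ then converge on every cylinder. The function $B$ is a version of the beeping busy beaver of [11].

**Fact 2.3 (Counting; [10]).** For large $s$, both $N_s$ and the number of environments of complexity at most $s$ are $\asymp2^{s-K(s)}$.

Call an integer function *limit-computable* if it is the pointwise limit of a computable sequence of integer functions. This includes all computable functions and the ordinary busy beaver function.

**Lemma 2.4 (How many programs stall late; after [12]).**

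(i) If $m(\cdot)$ is limit-computable, then $E(s,m(s))\asymp N_s$ for large $s$, with constants depending on $m(\cdot)$.

(ii) There is $C$ such that $E(s,B(k))\le2^{s-k+C\log s}$ for all $s\ge2$ and all integers $k$. Moreover, $E(s,B(k))\ge2^{s-k-C\log s}$ if $0\le k\le s-C\log s$.

(Proofs: Appendix A.)

## 3 What scale can deliver

### 3.1 The frontier of finite models

For a demand $(s,m,b)$ define
$$\Phi(s,m,b):=E\log\frac{4N_s}{E+b},\qquad E=E(s,m),$$
with $\Phi:=0$ if $E=0$.

**Theorem 3.1 (Frontier theorem).** There are constants $s_0,C$ and $\varepsilon\in(0,1)$ with the following property. Let $J$ be a finite nonempty set of levels $s\ge s_0$, each with a demand $(s,m_s,b_s)$ such that $b_s\le\varepsilon N_s$. Let $\Pi$ be the least $K(q)$ of a predictor that meets all these demands. Then $\Pi\ge\frac12\max J$, and
$$\frac1C\sum_{s\in J}\Phi(s,m_s,b_s)-\sum_{s\in J}s\ \le\ \Pi\ \le\ \sum_{s\in J}\Phi(s,m_s,b_s)+C\sum_{s\in J}s .$$
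In particular, the price of a single demand is
$$\Pi(s,m,b)\asymp s+\Phi(s,m,b),$$
uniformly in all three parameters. The same bounds hold if the demands have to be met only weakly, or only on coins.

(Proof: Appendices B and C.)

**In words.** Up to a constant factor, a model must store a list that contains every late-stalling program and at most $b$ genuine ones. It cannot save by reusing the same bits at several levels. Nor can it save by settling for a weak guarantee, or by confining itself to coin flips.

### 3.2 Reach is logarithmic in size

**Corollary 3.2 (The price of any effective guarantee).** Let $m(\cdot)$ be limit-computable. For large $s$ and all $b\le\varepsilon N_s$,
$$\Pi(s,m(s),b)\asymp N_s\asymp2^{s-K(s)},$$
in each of the three senses, with constants depending on $m(\cdot)$. The largest $s$ for which a predictor with $K(q)\le P$ can meet $(s,0,0)$ satisfies
$$s-K(s)=\log P+O(1).$$

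**In words.** The model needs a constant number of bits per environment covered. Doubling its size therefore extends Solomonoff's bound by about one bit of complexity, and (G) fails.

The lower bound covers every guarantee $L_n(q;z)\le f(s,n)$ in which $f$ is computable, integer-valued and $o(n)$ for each $s$. Indeed, the last $n$ with $f(s,n)\ge n/5$ is limit-computable from $s$.

Write $m_q(s)$ for the least $m$ such that $q$ meets $(s,m,0)$, or $\infty$ if there is none. This is the *regret profile* of $q$, measured above Solomonoff's bound.

**Corollary 3.3 (Beyond the threshold).** There is $C$ such that, for large $s$ and all $P\ge Cs$,
$$B\bigl(\lfloor s-\log P-C\log s\rfloor\bigr)\ \le\ \min_{K(q)\le P}m_q(s)\ \le\ B\bigl(\lceil s-\log P+C\log s\rceil\bigr).$$

There are thus three regimes. Up to complexity about $\log P$, Solomonoff's bound is attainable. From there to complexity of order $P$, every environment can be learned, but the worst regret grows on the scale of $B$. Beyond $P+O(1)$, some environment is never learned [1, 4].

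### 3.3 A second conservation law

**Corollary 3.4 (Conservation for finite models).** With $E(s,\infty):=0$, every computable predictor satisfies
$$\sum_{s\ge1}E\bigl(s,m_q(s)\bigr)\le C\,K(q).$$
Conversely, every profile $m(s)$, $s_0\le s\le S$, with $\sum_sE(s,m(s))\le P$ is met by a predictor with $K(q)\le(S+2)P+CS^2$.

(Proofs of the corollaries: Appendix C.5.)

**In words.** The Kraft budget of [1] is probability mass, and all predictors have the same amount. Finite models face a second budget, which is their size. A guarantee is charged for every program that outlasts the permitted slack and then stalls.

## 4 What training cannot supply

Theorem 3.1 counts the bits that a model needs. We now identify some of them. Let $\Omega$ be the halting probability of $U$. Its first $\ell$ bits have complexity at least $\ell-O(1)$, and they decide halting for all programs of length at most $\ell$ [10].

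**Theorem 4.1 (Inheritance reveals $\Omega$).** There are integers $\ell_s\asymp N_s$ and an algorithm with the following property for large $s$. Suppose that $q$ weakly meets $(s,m,b)$ with $b\le\varepsilon N_s$, if only on the sequences that are eventually zero. From any index of $q$ and the numbers $s,K(s),m$, the algorithm computes the first $\ell_s$ bits of $\Omega$.

**In words.** Predicting sequences of complexity $s$ by a known deadline settles the halting problem for programs exponentially longer than $s$. This happens already on the class $\{x0^\infty\}$, where a Bayes mixture of constant size has finite regret on every member. The whole cost lies in the regret constants.

**Corollary 4.2 (Data and proofs).**

(i) Fix a randomised algorithm. Suppose that, given $s$ and a finite corpus $\mathcal D$, it outputs a predictor meeting $(s,0,0)$ with probability $\delta$. Then
$$K(\Omega_{1:\ell_s}\mid\mathcal D)\le\log(1/\delta)+O(\log s).$$

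(ii) Suppose that a sound arithmetical theory, enumerated by a $k$-bit prefix program, proves that a specific machine computes a predictor meeting $(s,0,0)$. Then $N_s=O(k)$.

By (i), an adequate corpus must already contain the information about $\Omega$. Part (ii) lowers the threshold in Legg's incompleteness argument [4] from about $k$ to about $\log k$.

One might try to learn from $M$ itself. Call a *trainer* any algorithm that uses fair coins and an oracle for the halting problem, and that on every input $s$ halts with probability one and outputs a machine index. A trainer can evaluate $M$ to any precision and sample from its normalisation. The model that it outputs has no oracle.

**Theorem 4.3 (No distillation).** For every trainer and every computable $m(\cdot)$ there is $\gamma>0$ such that, for large $s$, the output weakly meets $(s,m(s),\lfloor\gamma N_s\rfloor)$ with probability at most $2^{-\gamma N_s}$.

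(Proofs: Appendix D.)

By Corollary 3.2, guessing a program at random succeeds with probability $2^{-O(N_s)}$. A perfect teacher can therefore improve only the constant in the exponent.

## 5 What holds at short horizons

The family diagonal of [1] forces a loss on a typical $P$-bit model only after about $2^P$ symbols. For a fixed architecture with a clock, spreading the diagonal over many sequences removes this delay.

**Proposition 5.1 (Fixed architectures; after [13]).** Let $(q_\theta)_{\theta\in\{0,1\}^*}$ be uniformly computable. There is $\gamma>0$, depending on the family, with the following property. For large $s$, some list of $\Lambda\ge\gamma N_s$ sequences $z^j$ of complexity at most $s$ satisfies
$$\frac1\Lambda\sum_jL_n(q_\theta;z^j)\ \ge\ n\log V-\frac{2|\theta|+2}{\Lambda}\qquad\text{for all }\theta\text{ and }n .$$

(Proof: Appendix D.)

**In words.** Take $\Lambda\ge2P+2$, which needs only $s=\log P+O(\log\log P)$. Averaged over one fixed list, every setting of $P$ parameter bits gains at most one bit on uniform guessing, at every horizon. On each sequence in the list, $M$ loses at most $s+O(1)$ bits in total.

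For $n\log V\ge2s$, loss at most $s$ on all sequences of complexity at most $s$ thus requires $\Omega(N_s\,n\log V)$ parameter bits. A table of their first $n$ symbols attains this order.

## 6 Discussion

Table 1 collects the prices.

| What is asked, up to complexity $s$ | Bits needed | Result |
|---|---|---|
| Finite regret, with no stated bound | $\Theta(s)$ | [1, 4]; Theorem 3.1 |
| Solomonoff's bound | $\Theta(2^{s-K(s)})$ | Corollary 3.2 |
| The same, on coins only | $\Theta(2^{s-K(s)})$ | Corollary 3.2 |
| Any computable slack, with a small fraction given up | $\Theta(2^{s-K(s)})$ | Corollary 3.2 |
| Slack $B(k)$, for $0\le k\le s$ | $2^{s-k\pm O(\log s)}$ | Theorem 3.1, Lemma 2.4 |
| Loss at most $s$ on sequences up to horizon $n\ge2s$, with a suitable fixed architecture | $\Theta(n\,2^{s-K(s)})$ | Proposition 5.1 |

*Table 1: What each form of inheritance costs.*

**Limitations.** The constants depend on the reference machine, so the results give rates and no numerical threshold for a particular model. They do not cover pipelines that consult an external oracle while predicting. They also leave open the question in [1] about the running time of resource-bounded mixtures.

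Long horizons are essential when computation is free. Up to a fixed horizon $n$, the construction of Appendix B needs only $s$, $n$ and the number of programs that pass test $2Vn+1$. That is $O(s+\log n)$ bits. Proposition 5.1 avoids this escape by fixing the architecture, but its sequences may be very slow to compute.

**Conclusion.** The analysis in [1] locates the content of Solomonoff induction in its regret constants. The results here put a price on those constants. Eventual learning up to complexity $s$ costs about $s$ bits, and any effective guarantee costs about $2^s$. Between these extremes, the price is set by the number of programs that stall late.

## Appendices

**Notation.**

| Symbol | Meaning |
|---|---|
| $c$ | a large constant, passed as an input to each construction |
| $\Lambda_s$ | $2^{s-K(s)-c}$, the number of clocks at level $s$ |
| $[\Lambda]$ | $\{0,\dots,\Lambda-1\}$ |
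| $\beta$ | the constant in (3) |
| $F_s$, $W_s(e,r)$ | dead clocks and suspected clocks (C.1) |

We use the coding theorem [15]: if $a(x\mid y)\ge0$ is lower semicomputable and $\sum_xa(x\mid y)$ is bounded, then $K(x\mid y)\le-\log a(x\mid y)+O(1)$.

## A Counting programs

Let $g$ be computable, $\Lambda_s\ge1$ and $j\in[\Lambda_s]$. A prefix machine can read $c$, then a shortest program for $s$, and then exactly $\log\Lambda_s$ bits for $j$. The program for $s$ also reveals $K(s)$. Hence
$$K\bigl(g(c,s,\Lambda_s,j)\bigr)\le s-c+2\log c+O_g(1)\le s-c/2\tag{2}$$
once $c$ is large in terms of $g$.

*Proof of Fact 2.3.* The function $2^{-s}N_s$ is lower semicomputable, and its sum is $2\Omega\le2$. By the coding theorem, $N_s\le2^{s-K(s)+c_1}$ for some integer $c_1\ge0$.

Conversely, write $j\in[\Lambda_s]$ with $s$ binary digits and append zeros. By (2), this gives $\Lambda_s$ distinct environments of complexity at most $s$. ∎

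Put $\beta:=2^{c+c_1+3}$. Then
$$N_s/\beta\le\Lambda_s/8 .\tag{3}$$

*Proof of Lemma 2.4.* Let $Q$ be a computably enumerable property of positive integers that passes from $n+1$ to $n$. Its *probe* is the machine that, on $(x,k)$, waits for $Q(\max\{|x|,k,1\})$ and then returns $V^{-|x|}$. Any program for the probe has depth $\sup\{n:Q(n)\}$. By padding, the index of a probe can be made to depend injectively on an extra argument.

(i) Let $m_t(s)\to m(s)$ be a computable approximation. Let $Q(n)$ say that $n\le m_t(s)+1$ for some $t$. The depth is finite and exceeds $m(s)$. Pad with $j\in[\Lambda_s]$ and apply (2) to get $E(s,m(s))\ge\Lambda_s$. The bound $E\le N_s$ is immediate.

(ii) For the lower bound, take $|p|\le k$ with $d(p)=B(k)$. Let $Q(n)$ say that $n=1$ or that $p$ passes test $n-1$. The depth is $B(k)+1$. Padding with a string $w$ gives a program of length $k+|w|+O(\log s)$, and different strings give different programs.

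For the upper bound, we may suppose that $2^a\le E(s,B(k))<2^{a+1}$ with $a\ge0$. Let $h$ count the programs of length at most $s$ and infinite depth. Choose a multiple $h'$ of $2^a$ with $h<h'\le h+2^a$. Let $Q(n)$ say that at least $h'$ programs of length at most $s$ pass test $n$. The depth is finite and exceeds $B(k)$. Since $h'\le2^s$, the probe has a program of length $s-a+O(\log s)$. This length must exceed $k$, so $a\le s-k+O(\log s)$. ∎

## B Attaining the frontier

We prove the upper bound of Theorem 3.1.

**Rational versions of programs.** Put $n_t:=2Vt+1$ and $\eta_t:=(4V)^{-t}$, so that $2^{-n_t}\le\eta_t/2$. If $p$ names the machine $\varphi$, define
$$f_p(x):=\varphi(x,n_{|x|})+\eta_{|x|}.$$
When $p$ passes test $n_t$, this is a positive rational for $|x|\le t$. The conditionals $\tilde\mu_p(a\mid x):=f_p(xa)/\sum_{a'}f_p(xa')$ are then defined at step $t$.

Suppose that $p$ computes $\mu$. Then $\mu(x)+\frac12\eta_{|x|}\le f_p(x)\le\mu(x)+\frac32\eta_{|x|}$. Therefore
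$$\sum_af_p(xa)\le\mu(x)+\tfrac38\eta_{|x|}\le f_p(x).$$
At the empty string $f_p\le\frac52$. Telescoping gives $\tilde\mu_p(x)\ge\frac25\mu(x)$, so $R_\infty(\tilde\mu_p;\mu)<2$.

**The list.** Fix $s\in J$, and abbreviate $N=N_s$, $E=E(s,m_s)$ and $b=b_s$. From $s$ and $N$ we can find all halting programs of length at most $s$. We need a set $G_s$ of them that contains the $E$ late-stalling programs and at most $b$ others.

If $E=0$, take the empty set. If $E+b\ge N$, take all $N$ programs. Otherwise, a uniformly random set of size $E+b$ contains a given set of size $E$ with probability
$$\alpha=\binom{E+b}{E}\Big/\binom NE\ \ge\ \Bigl(\frac{E+b}{4N}\Bigr)^E .$$
Take $\lceil N/\alpha\rceil$ independent such sets. They all miss a given $E$-set with probability at most $\exp(-N)$, and there are at most $2^N$ sets to cover. So a covering family of this size exists, and exhaustive search finds one from $(N,E,b)$. Naming a suitable member $G_s$ takes $\Phi(s,m_s,b_s)+O(s)$ bits.

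Let $h_s$ count the programs of length at most $s$ that have infinite depth and lie outside $G_s$. The model stores $s,N,E,b,h_s$ and the name of $G_s$, for each $s\in J$. The total length is as claimed. The slacks $m_s$ are not stored.

**The predictor.** At step $t$, and for each $s\in J$, wait until $h_s$ programs of length at most $s$ outside $G_s$ have passed test $n_t$. This wait always ends. Let $A_t$ be the union of the sets found.

Let $q_p$ use the conditional of $\tilde\mu_p$ at step $t$ if $p\in A_t$, and the uniform conditional otherwise. Let $q$ be the Bayes mixture of the $q_p$ over the halting programs of length at most $\max J$, with weights proportional to $2^{-|p|}$. The normalised weights are at least $2^{-|p|}$. The conditionals of $q$ are positive rationals, computable at every context.

**Regret.** Let $K(\mu)\le s\in J$. For all but $b_s$ such environments, a shortest program $p$ lies outside $G_s$.

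If $n_t>m_s$, then every program of length at most $s$ outside $G_s$ that passes test $n_t$ has infinite depth. The wait therefore finds all $h_s$ of them, and $p\in A_t$.

At most $m_s/(2V)$ other steps exist. A uniform step contributes at most $\log V$ to (1), and the remaining steps together contribute at most $R_\infty(\tilde\mu_p;\mu)$. Hence $R_\infty(q_p;\mu)\le m_s+2$, and
$$R_\infty(q;\mu)\le K(\mu)+m_s+2 .\qquad∎$$

## C The lower bound

### C.1 Environments driven by clocks

A *clock rule* is a total algorithm that, given $(c,s,\Lambda)$, a clock $j\in[\Lambda]$ and a stage $t$, says whether the clock *ticks* at that stage. We use it with $\Lambda=\Lambda_s$. A clock is *dead* if it ticks only finitely often, and *live* otherwise. Let $F_s$ be the set of dead clocks at level $s$.

Divide the positions into blocks $[2^u,2^{u+1})$. Assign the blocks computably to machine indices, so that each index owns infinitely many. To *query* machine $e$ at a context is to ask for its conditionals to within $1/(4V)$.

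Given $e$ and $n$, let $[2^u,2^{u+1})$ be the first block owned by $e$ with $2^u>n$. Define $\tau_e(n)$ as $2^{u+1}$ plus the longest running time of a query to $e$ at a context shorter than $2^{u+1}$. This function is partial computable. It is defined for all $n$ when $e$ computes a predictor.

**Lemma C.1 (A pause is punished).** Fix a clock rule, and let $c$ be large. The live clocks $j$ at level $s$ determine distinct sequences $z^j$ with $K(z^j)\le s-c/2$ and the following properties.

(i) If $j$ ticks at all but finitely many stages, then $z^j$ is eventually zero.

(ii) Let $e$ compute a predictor $q$, and let $n\ge s$. If $j$ has no tick in $(n,\tau_e(n)]$, then $L_{n'}(q;z^j)\ge n'/5$ for some $n'>n$.

*Proof.* The first $s$ symbols of $z^j$ spell $j$ in binary. For a position $i>s$, find the first tick $t\ge i$. If $t=i$, print $0$. Otherwise query the owner of the block of $i$ at $z^j_{<i}$, allowing $t$ steps. If it returns a vector, print the first symbol with the smallest entry. If it does not, print $0$.

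The complexity bound is (2), and (i) is immediate.

In (ii), consider the block that defines $\tau_e(n)$. It lies inside $(n,\tau_e(n)]$, so each of its positions has $t>\tau_e(n)$, and every query there is answered. Each printed symbol has $q$-probability at most $1/V+2/(4V)\le3/4$. It therefore costs more than $2/5$ of a bit. Take $n'=2^{u+1}-1$. ∎

Define the set of *suspected* clocks
$$W_s(e,r):=\{j\in[\Lambda_s]:\text{for some }n\ge r,\ \tau_e(n)\text{ is defined and }j\text{ has no tick in }(n,\tau_e(n)]\}.$$
It is computably enumerable from $(c,s,\Lambda_s,e,r)$. If $e$ computes a predictor that weakly meets $(s,m,b)$, and $r\ge2^{s+m}$, then
$$F_s\subseteq W_s(e,r)\qquad\text{and}\qquad|W_s(e,r)\setminus F_s|\le b .\tag{4}$$
For the inclusion, take $n$ beyond the last tick. For the inequality, Lemma C.1(ii) makes the sequence of each live suspected clock an exception.

**Lemma C.2 (Choosing the dead clocks).** Suppose that an algorithm with the halting oracle, on input $c$, enumerates sets $F_s\subseteq[\Lambda_s]$ for all levels $s$. Then some clock rule has exactly these sets of dead clocks. The algorithm may use the sets $W_s(e,r)$ of that same rule.

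*Proof.* We use three standard facts [14]. Sets enumerable with the halting oracle are uniformly $\Sigma^0_2$. Every $\Sigma^0_2$ statement is uniformly equivalent to a statement that a decidable predicate holds for only finitely many $t$. Take that predicate as the tick. This assigns a total clock rule to every index of an oracle algorithm. By the recursion theorem, the algorithm may use its own index, and hence its own rule. Its oracle then computes $\Lambda_s$ and decides membership in $W_s(e,r)$. ∎

### C.2 The linear term

**Lemma C.3.** For large $c$, every predictor that weakly meets $(s,m,b)$ with $b\le\Lambda_s/8$ has $K(q)>\log\Lambda_s-2$.

*Proof.* Create an *inspector* for each string $\pi$ of length at most $\log\Lambda_s-2$. There are fewer than $\Lambda_s/2$ inspectors. Each arrives at clock $0$ at stage $s$, and visits the clocks cyclically.

An inspector that arrives at stage $n$ holds its clock from stage $n+1$. It holds it through the first stage $n'$ such that $\tau_{U(\pi)}(n)$ is computed within $n'$ steps and is at most $n'$. It then arrives at the next clock, at stage $n'$. A clock ticks exactly when nobody holds it.

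At a sufficiently late stage all dead clocks are held at once. So fewer than $\Lambda_s/2$ clocks are dead.

If $K(q)\le\log\Lambda_s-2$, the inspector of a shortest program for $q$ completes every visit. It therefore visits each clock infinitely often. By Lemma C.1(ii), each of the more than $\Lambda_s/2$ live sequences has $L_n(q;z^j)\ge n/5$ infinitely often. This exceeds the permitted number of exceptions. ∎

### C.3 The main term

**Lemma C.4.** Let $c$ be large. Suppose that $q$ weakly meets $(s,m_s,b_s)$ for all $s$ in a finite set $J'$, and that $k_s:=\lfloor E(s,m_s)/\beta\rfloor\ge1$ there. Then
$$\sum_{s\in J'}\Bigl(k_s\log\frac{\Lambda_s}{2(k_s+b_s)}-2s\Bigr)\le2K(q)+3 .\tag{5}$$

*Proof.* We build the sets $F_s$ with the halting oracle, as Lemma C.2 permits. The construction does not depend on $q$ or on the demands.

*Rounds.* For each $s$, list the stalling programs of length at most $s$ in order of nondecreasing depth. The oracle can do this by deciding, for $n=1,2,\dots$, which programs pass test $n$ and fail test $n+1$.

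When entry number $i\beta$ appears, with depth $d$, start *round* $(s,i)$ and put $r_{s,i}:=2^{s+d}$. In this round one new clock $\omega_{s,i}$ enters $F_s$. Dovetail the levels, so that all rounds are played in a single sequence. By (3), level $s$ has at most $\Lambda_s/8$ rounds. At least $\Lambda_s/2$ unused clocks are thus always available.

*Bets.* A bet is a pair $(\pi,\sigma)$. Here $\pi$ is a binary string, and $\sigma$ assigns a starting round $\sigma(s)\in\{1,\dots,2^s\}$ to finitely many levels $s\ge1$. Its initial capital is
$$2^{-2|\pi|-1}\prod_{s\in\operatorname{dom}\sigma}4^{-s}.$$
The total initial capital is $\prod_{s\ge1}(1+2^{-s})<3$.

When round $(s,\sigma(s))$ begins, the bet fixes its *target* at level $s$:
$$T:=W_s\bigl(U(\pi),r_{s,\sigma(s)}\bigr)\setminus\{\omega_{s,i}:i<\sigma(s)\}.$$
The target is empty if $U(\pi)$ does not halt. In each round $(s,i)$ with $i\ge\sigma(s)$, the capital is multiplied by $\Lambda_s/(2|T|)$ if $\omega_{s,i}\in T$, and by $0$ otherwise. All other rounds leave it unchanged.

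*Choice of the clock.* If $\omega_{s,i}$ were uniform among the unused clocks, every multiplier would have mean at most one. So some choice keeps the total capital below $3$.

The oracle can find such a choice. The multipliers are rationals that it can compute, and after finitely many rounds their products have a known bound. The initial capitals have computable tail sums. Hence the total under each choice can be approximated to any precision, and a strict inequality is eventually verified.

*The bet of $q$.* Let $\pi$ be a shortest program for $q$. For $s\in J'$, let $H$ be the final length of the list at level $s$. There are $I=\lfloor H/\beta\rfloor$ rounds at that level. Put $\sigma(s):=I-k_s+1\ge1$. Then
$$\sigma(s)\beta=(I+1)\beta-k_s\beta>H-E(s,m_s).$$
So entry $\sigma(s)\beta$ has depth above $m_s$, and $r_{s,\sigma(s)}\ge2^{s+m_s}$.

By (4), the target contains the last $k_s$ clocks put into $F_s$, and it has at most $k_s+b_s$ elements. This bet therefore wins all its rounds. After the last of them,
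$$2^{-2K(q)-1}\prod_{s\in J'}4^{-s}\Bigl(\frac{\Lambda_s}{2(k_s+b_s)}\Bigr)^{k_s}<3 .$$
Taking logarithms gives (5). ∎

*Proof of the lower bounds in Theorem 3.1.* We first treat weak demands, which also covers ordinary ones. Fix $c$ large enough for Lemmas C.3 and C.4, for Section C.4 and for the proof of Theorem 4.1. Put $\varepsilon:=1/(2\beta)$. Since $\log\Lambda_s=s-O(\log s)$, Lemma C.3 gives $K(q)\ge\frac12\max J$ when $s_0$ is large.

Write $E_s=E(s,m_s)$ and $\Phi_s=\Phi(s,m_s,b_s)$. If $k_s=0$, then $E_s<\beta$ and $\Phi_s\le\beta(s+2)$.

If $k_s\ge1$, let $Y_s$ be the logarithm in (5). By (3), both $k_s$ and $b_s$ are at most $\Lambda_s/8$, so $Y_s\ge1$. Again by (3),
$$Y_s\ge\log\frac{4N_s}{E_s+b_s}-\log\beta .$$
As $E_s\le2\beta k_s$, these bounds give $\Phi_s\le2\beta(1+\log\beta)\,k_sY_s$. Summing and applying (5) yields
$$\sum_{s\in J}\Phi_s\le C\Bigl(K(q)+\sum_{s\in J}s\Bigr).\qquad∎$$

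### C.4 Coins

For $z\in\mathcal A^\infty$, let $\mu_z$ be the coin with bias $\sum_iz_i(2V)^{-i}$. The biases of the extensions of a word of length $k$ lie in a rational interval. Different words of length $k$ give intervals at distance at least $\frac12(2V)^{-k}$. In particular, $z\mapsto\mu_z$ is injective. For computable $z$ we have $K(\mu_z)\le K(z)+O(1)$.

Estimate $z_k$ from the first $2^{k+3}(2V)^{2k}$ flips, by taking the interval nearest to the frequency of ones. By Chebyshev's inequality, the error probability is at most $2^{-k-1}$. These estimates define a computable map $\Gamma$ on sequences, with $\mu_z(\Gamma=z)\ge\frac12$.

Let $q$ meet the demands on coins. Adding any missing conditional mass to the symbol $0$, we may assume that $q$ is a measure. Let $\hat q$ be the equal mixture of the uniform measure and the law of $\Gamma$ under $q$. It is positive and computable, and $K(\hat q)\le K(q)+O(1)$.

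Data processing for the event $\{\Gamma_{1:n}=z_{1:n}\}$ gives
$$R_\infty(q;\mu_z)\ge\tfrac12\log\frac1{q(\Gamma_{1:n}=z_{1:n})}-1 .$$
Hence $L_n(\hat q;z)\le2R_\infty(q;\mu_z)+3$ for all $n$.

For large $c$ and $s_0$, the predictor $\hat q$ thus weakly meets each demand on the sequences of complexity at most $s-c/2$. Lemmas C.3 and C.4 use only such sequences. Their bounds therefore apply to $\hat q$, and the additive constant is absorbed by enlarging $C$ and $s_0$. This completes the proof of Theorem 3.1. ∎

### C.5 The corollaries

*Proof of Corollary 3.2.* Since $E,b\le N_s$, we have $E\le\Phi\le2N_s$. Apply Theorem 3.1, Lemma 2.4(i) and Fact 2.3.

At the largest attainable level, $\Pi(s,0,0)\le P<\Pi(s+1,0,0)$. Both ends are $\asymp2^{s-K(s)}$, because $K(s+1)=K(s)+O(1)$. ∎

*Proof of Corollary 3.3.* Let $k=\lfloor s-\log P-C\log s\rfloor$. If $k<0$, the lower bound is trivial. Otherwise, for large $C$, Lemma 2.4(ii) gives $E(s,B(k))\ge sP$. By Theorem 3.1, slack $B(k)$ then costs more than $P$ bits when $s$ is large.

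For $k=\lceil s-\log P+C\log s\rceil$, the same lemma gives $E(s,B(k))\le P/s^2$. Slack $B(k)$ then costs at most $(s+2)P/s^2+O(s)\le P$ bits. ∎

*Proof of Corollary 3.4.* The levels below $s_0$ contribute a constant. By Theorem 3.1, at most $2K(q)$ other levels have $m_q(s)<\infty$. At those levels use the demands $(s,m_q(s),0)$.

The function $k\log(\Lambda_s/2k)$ increases for $k\le\Lambda_s/8$, and it is at least $2k$ there. For $k\ge8$ it is also at least $8\log(\Lambda_s/16)\ge4s$, provided $s_0$ is large. So each level with $k_s\ge8$ contributes at least $k_s$ to (5). Applying (5) to these levels alone shows that their $k_s$ sum to at most $2K(q)+3$.

Since $E(s,m_q(s))<\beta(k_s+1)$, the inequality follows. The converse follows from Theorem 3.1 and $\Phi\le(s+2)E$. ∎

## D Training and fixed architectures

We write $\Lambda=\Lambda_s$. We use the bound $\sum_{i\le\lambda n}\binom ni\le2^{H_2(\lambda)n}$ for $\lambda\le\frac12$, where $H_2$ is the binary entropy.

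*Proof of Theorem 4.1.* Put $\ell_s:=\Lambda/16$. A greedy choice gives a binary code of length $\Lambda/2$ and distance above $\Lambda/8$ with at least
$$2^{(1-H_2(1/4))\Lambda/2}\ge2^{\ell_s}$$
words. Index $2^{\ell_s}$ of them as $y(w)$, for $w\in\{0,1\}^{\ell_s}$, and put
$$F(w):=\{2i+y_i(w):0\le i<\Lambda/2\}.$$
Then $|F(w')\setminus F(w)|>\Lambda/8$ whenever $w'\ne w$.

Let $w_t$ be the first $\ell_s$ bits of the stage-$t$ approximation to $\Omega$. Since $\Omega$ is irrational, $w_t$ eventually equals $w:=\Omega_{1:\ell_s}$. Let clock $j$ tick at stage $t$ exactly when $j\notin F(w_t)$. The dead clocks form $F(w)$, and every live sequence is eventually zero by Lemma C.1(i). So (4) applies to any index $e$ of $q$.

By (4), $W_s(e,2^{s+m})$ contains $F(w)$ and at most $\Lambda/8$ other clocks. It therefore contains no other $F(w')$. Enumerate it until it contains one of these sets, and output the corresponding word. ∎

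*Proof of Corollary 4.2.* (i) Compose the randomised algorithm with that of Theorem 4.1. Given $(\mathcal D,s,K(s))$, the composition outputs $\Omega_{1:\ell_s}$ with probability at least $\delta$. Apply the coding theorem, and describe $s$ and $K(s)$ with $O(\log s)$ bits.

(ii) Search for the first proof of the stated form. By soundness, it yields a predictor that meets $(s,0,0)$ and has $K(q)\le k+O(\log s)$. Apply Corollary 3.2. ∎

*Proof of Theorem 4.3.* Say that $F\subseteq[\Lambda]$ *fits* $W$ if $F\subseteq W$ and $|W\setminus F|\le\Lambda/8$. At most $2^{H_2(1/8)\Lambda}\le2^{0.55\Lambda}$ sets fit a given $W$.

Apply Lemma C.2 to the following oracle algorithm. At each level $s$ with $\Lambda\ge1$, find finitely many disjoint halting runs of the trainer with total probability at least $1-2^{-\Lambda}$. This search ends because the trainer halts almost surely. For each output $e$, compute $W_s(e,2^{s+m(s)})$. Choose $F_s$ to minimise the probability of those runs whose set it fits.

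Averaging over all $2^\Lambda$ choices shows that the minimum is at most $2^{-0.45\Lambda}$.

Now take $c$ large for this rule, and let $\gamma\le1/\beta$. By (3) and (4), $F_s$ fits the set of every successful output. The success probability is therefore at most $2^{-0.45\Lambda}+2^{-\Lambda}$. For large $s$ this is below $2^{-\Lambda/8}\le2^{-\gamma N_s}$. ∎

*Proof of Proposition 5.1.* For a list of $\Lambda$ strings $x^j$, define
$$Z:=\sum_\theta2^{-2|\theta|-1}\prod_jV^{|x^j|}q_\theta(x^j).$$
This is a computable real, equal to $1$ when all the strings are empty. Appending a uniformly random symbol to one string does not increase $Z$ on average. So whenever $Z<2$, we can find a symbol that keeps $Z<2$.

Extend the strings cyclically in this way. By (2), the limit sequences have complexity at most $s$ when $c$ is large for the family. When all strings have length $n$, the term of $\theta$ is below $2$. Hence
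$$\sum_jL_n(q_\theta;z^j)\ge\Lambda n\log V-2|\theta|-2 .\qquad∎$$

## E Related work and provenance

| Result | Antecedents | Role |
|---|---|---|
| Counting (2.3) | Chaitin [10] | Fact |
| Late stalling (2.4) | Counts of late-halting programs [12] | Adapted, one Turing jump higher |
| Upper bound in 3.1 | Legg's wait for a known number of programs [4]; rational approximation of martingales [13]; random coverings | Sharpened |
| Clocked environments (C.1) | Diagonals [1, 3, 4]; prediction and running time [6, 7] | Adapted |
| Linear term (C.3) | Legg's hard sequence [4] | Extended to a constant fraction |
| Exponential price without slack or exceptions | Shen's majorants [5] | Predictive analogue |
| Full frontier, coins, conservation (3.1, 3.3, 3.4) | Defeating a weighted sum of bets is classical [13] | New |
| Decoding $\Omega$, no distillation (4.1–4.3) | Gilbert's greedy codes; incompleteness arguments [4] | New |
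| Fixed architectures (5.1) | Schnorr's martingale diagonal [13] | Derived |

## References

[1] L. Ozelim, A. Uthamacumaran and H. Zenil. What can language models inherit from Solomonoff induction? Limits, attainable properties, and what served conditionals reveal. arXiv preprint, October 2026.

[2] R. J. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Transactions on Information Theory* 24, 1978.

[3] H. Putnam. "Degree of confirmation" and inductive logic. In *The Philosophy of Rudolf Carnap*, 1963.

[4] S. Legg. Is there an elegant universal theory of prediction? *Algorithmic Learning Theory*, 2006. arXiv:cs/0606070.

[5] A. Shen. Complexity of majorants. arXiv:2004.02844, 2020.

[6] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control* 28, 1975.

[7] L. M. Adleman and M. Blum. Inductive inference and unsolvability. *Journal of Symbolic Logic* 56, 1991.

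[8] J. Grau-Moya et al. Learning universal predictors. *International Conference on Machine Learning*, 2024.

[9] Q. Li and S.-H. Teng. Approximate Solomonoff induction: on the robustness of learned universal predictors. arXiv:2610.29289, 2026.

[10] G. J. Chaitin. A theory of program size formally identical to information theory. *Journal of the ACM* 22, 1975.

[11] S. Aaronson. The Busy Beaver frontier. *SIGACT News* 51(3), 2020.

[12] L. Bienvenu, D. Desfontaines and A. Shen. Generic algorithms for halting problem and optimal machines revisited. *Logical Methods in Computer Science* 12(2), 2016.

[13] C.-P. Schnorr. *Zufälligkeit und Wahrscheinlichkeit*. Springer, 1971.

[14] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[15] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*, 4th edition. Springer, 2019.
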